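# kd-tree Matches Optimal Data-Dependent Hashing for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kd-tree on randomly rotated data is known to find nearest neighbors that are very well separated from the remaining points, but its worst-case guarantees are much weaker than those of hashing. We show that new split values and a new backtracking order give the kd-tree the optimal exponents of data-dependent hashing. On any $n$ points in $d$ dimensions with spread at most $2^{\mathrm{polylog}\,n}$, one kd-tree with $O(n)$ nodes, built on Gaussian projections, finds a $c$-approximate nearest neighbor in time $dn^{2/c^2-1/c^4+o(1)}$. A forest lowers the exponent to $1/(2c^2-1)$. The same trees serve every $c$ and every distance scale, and they find the *exact* nearest neighbor in a time governed by the query's whole distance profile. Backtracking is necessary: without it, every splitting rule on $n^{o(1)}$ Gaussian projections needs $n^{\Omega(1/c)}$ trees.

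## KEYWORDS

nearest-neighbor search; kd-tree; random projections; data-dependent hashing; time-space trade-offs

## 1 MAKING kd-TREE AS STRONG AS HASHING

Given a set $S\subset\mathbb R^d$ of $n$ points, Euclidean nearest-neighbor search asks for the point of $S$ closest to a query $q$. The kd-tree [14] is one of the simplest indices for this problem. Each node compares one coordinate with one threshold, and each point is stored once. In high dimensions, however, the classical tree provably fails, with or without backtracking [10].

Theory has therefore concentrated on hashing. For approximation factor $c$, locality-sensitive hashing (LSH) has query exponent $1/c^2$ [3], and considerably more elaborate data-dependent schemes reach $1/(2c^2-1)$ [5, 6]. Practice has continued to use randomized kd-trees with a limited amount of backtracking, notably in FLANN [16].

Ram & Sinha, 2019 [19] took a step towards explaining this. They carried the accuracy guarantee of the randomized partition tree (`RPTree`) [13] over to a kd-tree on data multiplied by a Gaussian matrix (`RR:KDTree`). They also pointed out that this guarantee is hard to compare with that of LSH, and that FLANN has none. This leaves a basic question: how good can a kd-tree on randomly rotated data be, relative to hashing?

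We keep the Gaussian preconditioner and the axis-aligned splits, and we show that:

- A single kd-tree with backtracking has query exponent $2/c^2-1/c^4$ on worst-case data. Adding trees traces the optimal hashing trade-off of [5] down to the exponent $1/(2c^2-1)$, which is below that of LSH for every $c>1$.
- The same trees find the exact nearest neighbor with a budget given by a *harmonic potential* of the query's distances. This bound can be polynomially smaller than both the bound of data-dependent hashing for the best single $c$ and the bound of LSH tuned to the query.
- Without backtracking, the exponent is $\Omega(1/c)$ for every splitting rule. In particular, a forest of `RR:KDTree`s is polynomially worse than LSH in the worst case when $c$ is large.

Section 2 reviews earlier work and defines the harmonic potential. Section 3 presents the tree and its guarantees, and Section 4 proves the lower bound. Section 5 lists the limitations.

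## 2 NEAREST-NEIGHBOR SEARCH

Let $p_{(i)}$ be the $i$-th nearest neighbor of $q$ in $S$. For $c\ge1$, a point $x\in S$ is a *$c$-approximate nearest neighbor* if $\|q-x\|\le c\|q-p_{(1)}\|$. The case $c=1$ is exact search.

The *spread* $\Delta$ of $S$ is the ratio of its largest to its smallest interpoint distance. We assume $\ln\Delta\le(\ln n)^\sigma$ for a constant $\sigma\ge1$. This holds, for example, when $d\le\mathrm{poly}(n)$ and the coordinates are integers of $\mathrm{polylog}\,n$ bits. We take $d\ge2$ and count real arithmetic at unit cost. The query is independent of the randomness in the index, and $q\notin S$ (membership can be tested by binary search).

### 2.1 Trees and hashing for search

Three lines of work are relevant.

(i) *Randomized trees.* Defeatist search examines only the leaf that contains the query. Dasgupta & Sinha [13] bound its failure probability in an `RPTree` through the ratios $\|q-p_{(1)}\|/\|q-p_{(i)}\|$. If all other points are $c$ times farther than $p_{(1)}$, the bound is about $1/c$ per level, up to a logarithmic factor. Vempala [20] shows that randomly rotated kd-trees adapt to intrinsic dimension. For a planted query among uniform points, Panigrahy [18] shows that defeatist search in the standard kd-tree succeeds with probability $e^{-\Omega(d/c)}$, and improves it by perturbing the query.

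(ii) *Data-dependent hashing.* The LSH exponent $1/c^2$ is optimal for data-independent hash families [17]. It was first beaten in [4] and brought to $1/(2c^2-1)$ in [6]. Andoni et al. [5] obtain query time $dn^{\rho_M+o(1)}$ and space $n^{1+\rho_L+o(1)}+O(dn)$ whenever

$$c^2\sqrt{\rho_M}+(c^2-1)\sqrt{\rho_L}\ \ge\ \sqrt{2c^2-1}.\tag{1}$$

These exponents are optimal in the hashing models of [5, 7], and we use the word "optimal" only in that sense. The structures are built for a given radius and a given $c$. They repeatedly extract dense clusters and divide balls into thin shells. The search for a simple tree with such guarantees led to [8], which beats data-independent LSH in Hamming space but does not reach the optimal exponent.

(iii) *Query-adaptive search.* The algorithms of [1, 12] compete with LSH tuned to the distances from the given query. They use data-independent hash families and many tables.

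We borrow several ideas. Carving with Gaussian caps comes from [4, 15]. That a cluster can be recentered in a smaller ball is the basis of [4, 6]. Different thresholds for data and queries underlie (1). Visiting kd-tree cells in priority order, under a budget, goes back to [9, 16]. The main new ingredient is a single potential function, a high moment of the cell, which replaces cluster extraction.

### 2.2 The harmonic potential

For $c\ge1$, let

$$\varphi_i=\min\left\{\frac1{c^2},\ \frac{\|q-p_{(1)}\|^2}{\|q-p_{(i)}\|^2}\right\},\qquad i=1,\dots,n.$$

For $c=1$ these are the squared ratios displayed in Equation (2) of [19]. A parameter $\eta\in[0,1]$, used only in the analysis, trades the number $L$ of trees against the search budget $M$. Define

$$\rho_L(\varphi)=\frac{\eta^2\varphi}{2-\varphi},\qquad \rho_M(\varphi)=\rho_L(\varphi)+1-\bigl(1-(1-\eta)\varphi\bigr)^2,$$

$$\Psi_L=\sum_{i=1}^n\frac{\rho_L(\varphi_i)}{i},\qquad \Psi_M=\sum_{i=1}^n\frac{\rho_M(\varphi_i)}{i}.\tag{2}$$

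Both $\rho_L$ and $\rho_M$ are nondecreasing, $4$-Lipschitz maps of $[0,1]$ into itself, and $\rho_M(1)=1$. If $\varphi=1-\cos\theta$ with $\theta\in[0,\pi/2]$ and $\mu=\eta\tan(\theta/2)$, then

$$\rho_L(\varphi)=\mu^2,\qquad \rho_M(\varphi)=\mu^2+1-(\cos\theta+\mu\sin\theta)^2=(\sin\theta-\mu\cos\theta)^2.\tag{3}$$

We will show that $e^{\Psi_L}$ trees and a budget of $e^{\Psi_M}$ suffice, up to factors $n^{o(1)}$.

As an example, consider exact search where the neighbors of rank $2$ to $\sqrt n$ are twice as far as $p_{(1)}$, and the rest are ten times as far.

- One tree ($\eta=0$) has query exponent below $0.229$. With near-linear space, (1) at $c=2$ gives $0.4375$.
- A forest ($\eta=1$) has query exponent below $0.074$. Data-dependent hashing [6] at $c=2$ gives $1/7$, and optimal LSH tuned to this query gives $1/8$.

## 3 RANDOM ROTATION + CAP SPLITS + BACKTRACKING

In this section, constants depend only on $\sigma$, and $n$ is sufficiently large. We set

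$$t=(\ln n)^{1/4},\quad \lambda=t^3,\quad H=\lceil(\ln n)^{2\sigma+2}\rceil,\quad K=\lceil He^{t^2/2}\rceil,\quad W=H(1+\ln K).$$

The preconditioner is $x\mapsto\Gamma x$, where $\Gamma$ has $HK=e^{O(\sqrt{\ln n})}$ independent rows $g_{k,j}\sim\mathcal N(0,I_d)$, for $0\le k<H$ and $1\le j\le K$. This is the preconditioner of `RR:KDTree`, with the data padded by zeros if $d<HK$. Each tree of a forest has its own independent $\Gamma$.

### 3.1 Cap splits + kd-tree

For a finite set $X$, define

$$F_X(o)=\sum_{x\in X}\|x-o\|^\lambda,\qquad Z(X)=\min_{o\in\mathbb R^d}F_X(o).$$

A *cell* $X\subseteq S$ has a center $o$ that nearly minimizes $F_X$, and a radius $R$ about that center. It is split along $K$ consecutive coordinates of $\Gamma x$, each time at $tR$ above the corresponding coordinate of $\Gamma o$.

**Algorithm 1:** Construction of `Cap:KDTree`, started with $X=S$ and $k=0$.

```
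MakeTree(X, k, o_par):
  compute ô with F_X(ô) ≤ 2 Z(X)                       // Appendix A
  if k = 0 or F_X(ô) ≤ F_X(o_par)/2 then o ← ô else o ← o_par
  R ← max { ‖x − o‖ : x ∈ X }
  if |X| = 1 or k = H then return the leaf X
  Y ← X
  for j = 1, ..., K:
      v_j ← <g_{k,j}, o> + tR                          // split value
      Y_j ← { x ∈ Y : <g_{k,j}, x> > v_j }             // j-th cap
      Y ← Y \ Y_j
  call MakeTree(·, k+1, o) on each nonempty set among Y_1, ..., Y_K, Y
```

We call the sets $Y_j$ the *caps* of $X$, and the final set $Y$ its *core*. The result is an ordinary binary kd-tree on $\Gamma S$: the right child of a split is its cap, and the left child is the next split or the core.

We do not store splits whose cap is empty, and we replace a cell that has only one nonempty child by that child. Centers and radii are discarded. The points of a cell form an interval in one permutation of $S$.

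Write $V(X)=F_X(o)$. The choice of $o$ ensures that

$$Z(X)\le V(X)\le4Z(X).\tag{4}$$

Moreover, $V$ never increases from a cell to its child, and it at least halves whenever the center changes.

### 3.2 Rank-ordered backtracking + kd-tree

The *margin* of $q$ at a split is $\langle g_{k,j},q\rangle-v_j$. Within a stored cell, we rank the caps $1,2,\dots$ by decreasing margin. Each stored cell $Y$ then receives a cost $w(Y)$, defined from the cost of its parent cell $X$:

$$w(Y)=\begin{cases}1&\text{if defeatist search for }\Gamma q\text{ reaches }Y,\\ w(X)&\text{otherwise, if }Y\text{ is the core of }X,\\ W\cdot\mathrm{rank}(Y)\cdot w(X)&\text{otherwise.}\end{cases}$$

Costs never decrease down the tree, so the cells below any given cost can be listed from the root.

**Algorithm 2:** Search in a forest of $L$ trees with budget $M\ge1$.

```
RankSearch(q, M):
  for l = 1, ..., min(L, ⌊M⌋):
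      compute Γq for tree l
      for each stored cell X of tree l with l·w(X) ≤ M:
          draw ⌊M / (l·w(X))⌋ independent uniform points of X
  return the drawn point closest to q
```

Neither algorithm uses $c$, $\eta$ or a search radius.

### 3.3 Properties of `Cap:KDTree`

**Theorem 1.** *A `Cap:KDTree` is built in time $nd\,e^{O(\sqrt{\ln n})}$. In addition to $S$, it occupies $O(n)$ words for the tree and $d\,e^{O(\sqrt{\ln n})}$ words for $\Gamma$. For any $L$, `RankSearch` takes time $dM\ln(2M)\,e^{O(\sqrt{\ln n})}$.*

*Proof.* Each of the $H+1$ levels takes time $O(nd(K+\lambda^2))$ to build, by Appendix A. Every stored internal cell has at least two nonempty children, so there are $O(n)$ cells and splits.

Let $s_k$ be the sum of $1/w(X)$ over the stored cells at depth $k$ of one tree, counting depth in cells. Defeatist search reaches at most one of them, and $\sum_{j\le K}1/(Wj)\le1/H$. Hence $s_0=1$ and $s_{k+1}\le1+(1+1/H)s_k$, which gives $\sum_X1/w(X)\le e(H+1)^2$.

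The sum of $M/(l\,w(X))$ over all visited cells of all trees is therefore at most $e(H+1)^2M(1+\ln M)$. Each term is at least $1$, and the corresponding cell takes time $O(K\log K+dM/(l\,w(X)))$. Preconditioning takes time $O(dHKM)$ in total. □

**Theorem 2.** *There is a constant $C$ such that the following holds with $E=C(\ln n)^{3/4}\ln\ln n$. Let $q$ be a query, $c\ge1$ and $\eta\in[0,1]$. Suppose that $M\ge e^{\Psi_M+E}$, and that either $L\ge e^{\Psi_L+E}$, or $\eta=0$ and $L\ge1$. Then `RankSearch` returns a $c$-approximate nearest neighbor with probability $1-O(\ln^{-4}n)$.*

*In particular, for $c=1$, one tree returns the exact nearest neighbor with budget $n^{o(1)}\exp\sum_i(2\varphi_i-\varphi_i^2)/i$.*

The proof uses two lemmas, stated and proved after it. Lemma 1 shows that $V$ falls by a factor of about $e^{t^2/2}$ each time the nearest neighbor enters a cap, however the data are clustered. Lemma 2 implies that the query and its neighbor then subtend a small angle at the center, so that this cap has a low rank.

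*Proof.* Put $p=p_{(1)}$ and rescale so that $\|p-q\|=1$. Call a point *acceptable* if it is within distance $c$ of $q$. Let

$$\delta=1/t,\qquad s=(8t)^\lambda,\qquad a=2\sqrt{\ln H},\qquad h=t^2/2-3t.$$

Note that $\ln H=O(\ln\ln n)=o(t)$ and $K\le2He^{t^2/2}$.

Consider one tree, before any cell is replaced by its child. Let $X_0\supseteq X_1\supseteq\cdots$ be the cells containing $p$, with centers $o_k$, radii $R_k$ and values $V_k=V(X_k)$. These depend only on the rows of levels before $k$. Define two stopping times:

- $f$ is the first $k$ such that more than $|X_k|/s$ points of $X_k$ are acceptable, or $R_k\le\delta$, or $k=H$.
- $k_0$ is the first $k$ such that $R_k<H^4$ or $k=f$.

A level $k<f$ is a *capture* if $X_{k+1}$ is a cap of $X_k$.

**Step 1: a tilted distribution.** Fix $k<f$ and drop the subscript $k$. Let $r=\|p-o\|$ and $r'=\|q-o\|$. Choose orthonormal vectors $u,u'$ and $\theta\in[0,\pi]$ with

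$$p-o=ru,\qquad q-o=r'(u\cos\theta+u'\sin\theta).$$

Call the level *acute* if $k\ge k_0$ and $r^2+r'^2>1$. In that case $r,r'>0$ and

$$\cos\theta=\frac{r^2+r'^2-1}{2rr'}\ge1-\frac1{r^2+r'^2}>0.$$

At an acute level set $\psi=1-\cos\theta$ and $\mu=\eta\tan(\theta/2)$. At any other level set $\psi=1$ and $\mu=0$. By (3),

$$\mu^2\le\rho_L(\psi),\qquad\text{and}\qquad \psi\le\min\{1,\ 1/(r^2+r'^2)\}\ \text{ if }k\ge k_0.\tag{5}$$

Let $P$ be the true law of $\Gamma$. We define another law $Q$, level by level. Draw independent standard Gaussian rows $g_1^\circ,\dots,g_K^\circ$. Let $J$ be the first index with $\langle g_J^\circ,p-o\rangle>tR$, if there is one. Set $g_J=g_J^\circ+\mu tu'$, and $g_j=g_j^\circ$ for all other $j$. Levels $k\ge f$ are not changed.

Since $u'\perp p-o$, the level is a capture exactly when $J$ exists, and $p$ then lies in cap $J$. Put $\tau=\langle g_J^\circ,u\rangle$ and $\xi=\langle g_J^\circ,u'\rangle$. We have $\tau>tR/r\ge t$. Given all the $u$-components, $\xi$ is standard normal. Therefore

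$$\frac{dQ}{dP}=\prod_{\text{captures }k}\exp\bigl(\mu_k^2t^2/2+\mu_kt\xi_k\bigr).\tag{6}$$

**Step 2: a good event.** Let $G$ be the event that the following hold at every level $k<f$.

- (G1) At a capture, every point of $X_{k+1}$ is at distance at least $R/\ln n$ from $o$. At any other level, every point of $X_{k+1}$ is within $R/(1+t^{-2})$ of $o$.
- (G2) At a capture, $\tau^2\le t^2+t$ and $|\xi|\le a$.
- (G3) At a capture, $V_{k+1}\le e^{-h}V_k$.
- (G4) At a capture, the rank of $J$ among all $K$ margins is at most $3H^3\exp\bigl(\tfrac{t^2}2(\rho_M(\psi)-\mu^2)+ta\bigr)$.
- (G5) If $k<k_0$, then $p$ and $q$ lie on the same side of each of the $K$ splits.

We show that under $Q$, given the earlier levels, a level violates these conditions with probability $O(H^{-2})$. It follows that $Q(G)=1-O(1/H)$.

*(G1).* A point with $\|x-o\|<R/\ln n$ can enter cap $j$ only if $\langle g_j^\circ,x-o\rangle>t(\ln n-1)\|x-o\|$. This has probability at most $e^{-\ln^2n}$. A point with $\|x-o\|>R/(1+t^{-2})$ satisfies $\langle g^\circ_j,x-o\rangle>tR$ with probability at least $\Pr(\mathcal N(0,1)>t+1/t)=\Omega(e^{-t^2/2}/t)$. It therefore fails all $K$ tests with probability $e^{-\Omega(H/t)}\le n^{-2}$. Without a capture we have $g_j=g_j^\circ$ for all $j$. A union bound gives failure probability $O(1/n)$.

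*(G2).* Some $\langle g^\circ_j,u\rangle$ exceeds $\sqrt{t^2+t}$ with probability at most $Ke^{-(t^2+t)/2}\le2He^{-t/2}$. Also, $|\xi|>a$ has probability at most $2H^{-2}$.

*(G3).* Condition on the components of all $K$ rows in the plane of $u$ and $u'$. This determines $J$, $\tau$ and $\xi$. Suppose that $J$ exists and (G2) holds. Then $g_J$ is the fixed vector $b=\tau u+(\xi+\mu t)u'$ plus a standard Gaussian vector orthogonal to the plane, and

$$\|b\|^2\le t^2+t+(t+a)^2\le4t^2.$$

The cap $X_{k+1}$ is contained in $\{x\in X_k:\langle g_J,x-o\rangle>tR\}$, and $Z$ is monotone under inclusion. By Lemma 1, $\mathbb E\,Z(X_{k+1})\le e^{-t^2/2+2t}V_k$. By (4) and Markov's inequality, (G3) fails with probability at most $4e^{-t}$.

*(G4).* If the level is not acute, the stated bound exceeds $K$. Otherwise the margins are ordered as the numbers $y_j=\langle g_j,q-o\rangle/r'$. Put $\zeta=\cos\theta+\mu\sin\theta>0$. Under (G2),

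$$y_J=\tau\cos\theta+(\xi+\mu t)\sin\theta\ge t\zeta-a.$$

So the rank is at most one plus the number of $j$ with $\langle g_j^\circ,q-o\rangle/r'\ge t\zeta-a$. The Chernoff bound with parameter $t\zeta$ bounds the expectation of that number by

$$Ke^{-t^2\zeta^2/2+t\zeta a}\le2He^{t^2(1-\zeta^2)/2+ta},$$

since $\zeta=1-(1-\eta)\psi\le1$. By (3), $1-\zeta^2=\rho_M(\psi)-\mu^2$. Now apply Markov's inequality.

*(G5).* Here $\mu=0$. If row $j$ separates $p$ from $q$, then either $|\langle g_j,p-q\rangle|>2t$ or $|\langle g_j,p-o\rangle-tR|\le2t$. The first event has probability at most $2e^{-2t^2}$. The second is impossible if $r=0$. For $y\ge R$, the $\mathcal N(0,r^2)$ density at $y$ is increasing in $r\in(0,R]$. As $R\ge H^4$, this density is at most $e^{-t^2/2}/R$ for all $y\ge tR-2t$. The total failure probability is at most $K(2e^{-2t^2}+4te^{-t^2/2}/H^4)=O(H^{-2})$.

In Steps 3–5 we assume that $G$ holds.

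**Step 3: the depth limit is not reached.** For $k<f$ the cell has at least two points, so $R_k$ is at least half the smallest interpoint distance. Also $R_k^\lambda\le V_k\le V_0\le2n\,\mathrm{diam}(S)^\lambda$. Thus all the numbers $\ln V_k$ and $\lambda\ln R_k$ with $k<f$ lie in one interval of length $O(\lambda\ln^\sigma n)$.

At a capture or a change of center, $V$ at least halves. This happens $O(\lambda\ln^\sigma n)$ times. At every other level, (G1) shrinks $R$ by a factor $1+t^{-2}$, so a run of such levels has length $O(t^2\ln^\sigma n)$. Hence $f=O((\ln n)^{2\sigma+5/4})<H$.

**Step 4: summing over the captures.** Let $\mathcal C$ be the set of captures $k\ge k_0$, and let $m=|X_f|$. For $k\in\mathcal C$ define

$$z_k=\ln\frac{V_k}{4sH^{4\lambda}}.$$

By (4), $V_k\le4F_{X_k}(o_{k_0})\le4|X_k|H^{4\lambda}$. By (G1) and $R_k>\delta$, we have $V_k\ge m(\delta/\ln n)^\lambda$. Therefore

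$$\ln m-E_0\le z_k\le\ln(|X_k|/s)\le\ln n,\tag{7}$$

where $E_0=\ln(4s)+\lambda\ln(H^4t\ln n)=\Theta(t^3\ln\ln n)$. By (G3), the $z_k$ are at least $h$ apart. In particular $|\mathcal C|=O(t^2)$.

Fix $k\in\mathcal C$. Let $i=\lceil e^{z_k}\rceil$ and $\gamma=\varphi_i^{-1/2}=\max\{c,\|q-p_{(i)}\|\}$. At most $|X_k|/s$ points of $X_k$ are closer than $\gamma$ to $q$. If $\gamma=c$, this holds because $k<f$. Otherwise it holds because $i-1\le|X_k|/s$.

Lemma 2 now gives $R^2+r'^2\ge(1-\delta)/\varphi_i$. By (G2), $r^2\ge t^2R^2/\tau^2\ge(1-\delta)R^2$. So $r^2+r'^2\ge(1-2\delta)/\varphi_i$, and (5) yields

$$\psi_k\le\varphi_{\lceil e^{z_k}\rceil}+2\delta.$$

Let $\rho$ be either $\rho_L$ or $\rho_M$. The function $z\mapsto\rho(\varphi_{\lceil e^z\rceil})$ is nonincreasing, and the intervals $(z_k-h,z_k]$ are disjoint. Using (7) and the Lipschitz property,

$$\frac{t^2}2\sum_{k\in\mathcal C}\rho(\psi_k)\le O(t|\mathcal C|)+\int_{\ln m-E_0-h}^{\ln n}\rho(\varphi_{\lceil e^z\rceil})\,dz\le\sum_{i>m}\frac{\rho(\varphi_i)}i+O(E_0).\tag{8}$$

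The last step uses $\rho\le1$ and $\ln\frac i{i-1}\le\frac1i+\frac1{i(i-1)}$.

**Step 5: the cost of the final cell.** Let

$$\Lambda=\prod_{k\in\mathcal C}\exp(\mu_k^2t^2/2+\mu_kta).$$

By (6) and (G2), $\Lambda\ge\max\{1,dQ/dP\}$. Since $|\mathcal C|\,ta=O(E_0)$, (5) and (8) give

$$\ln\Lambda\le\Psi_L+O(E_0).\tag{9}$$

By (G5), defeatist search reaches $X_{k_0}$. Removing empty caps cannot increase a rank, and replacing a cell by its only child cannot add a factor to the cost. Thus $w(X_f)$ is at most the product, over $k\in\mathcal C$, of $W$ times the bound in (G4). In the product $\Lambda\,w(X_f)$ the terms $\mu_k^2t^2/2$ cancel, so (8) gives

$$\ln\bigl(\Lambda\,w(X_f)\bigr)\le\sum_{i>m}\frac{\rho_M(\varphi_i)}i+O(E_0).$$

Let $\chi$ be $m$ divided by the number of acceptable points in $X_f$, rounded up. We have $\chi\le m$ because $p\in X_f$. If more than $m/s$ points are acceptable, then $\ln\chi=O(E_0)$.

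Otherwise $R_f\le\delta$ by Step 3. All $m$ points of $X_f$ are then within $1+2\delta$ of $q$, and one of them is not acceptable. Hence $c<1+2\delta$, and $\varphi_i\ge1-4\delta$ for all $i\le m$. Since $\rho_M(1)=1$,

$$\ln\chi\le\sum_{i\le m}\frac1i\le\sum_{i\le m}\frac{\rho_M(\varphi_i)}i+16\delta(1+\ln n).$$

In both cases,

$$\ln\bigl(\Lambda\,w(X_f)\,\chi\bigr)\le\Psi_M+O(E_0).\tag{10}$$

**Step 6: the success probability.** Choose $C$ large enough that, on $G$, (9) and (10) give

$$\lceil H\Lambda\rceil\le e^{\Psi_L+E}\qquad\text{and}\qquad\lceil H\Lambda\rceil\,w(X_f)\,\chi\le M.$$

If $\eta=0$, then $Q=P$. On $G$, the search draws at least $H\chi$ points from the cell $X_f$ of the first tree. All of them are unacceptable with probability at most $e^{-H}$. The total failure probability is $O(1/H)$.

Now suppose $L\ge e^{\Psi_L+E}$. If tree $l$ satisfies $G$ and $l\le\lceil H\Lambda\rceil$, then at least $\chi$ points are drawn from its cell $X_f$. One of them is acceptable with probability at least $1-1/e$. The trees are identically distributed, so

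$$\sum_{l\le L}\Pr(\text{tree }l\text{ succeeds})\ge(1-1/e)\,\mathbb E_P[\mathbf 1_G\,H\Lambda]\ge(1-1/e)\,H\,Q(G)\ge H/2.$$

The trees are independent, so they all fail with probability at most $e^{-H/2}$. □

**Lemma 1.** *Let $X$ lie within distance $R>0$ of $o$. Let $g$ be Gaussian with mean $b$ and covariance at most $I_d$, where $\|b\|^2\le\lambda$. Then $X'=\{x\in X:\langle g,x-o\rangle>tR\}$ satisfies*

$$\mathbb E\,Z(X')\le\exp\Bigl(-\frac{t^2}2\Bigl(1-\frac{\|b\|^2}\lambda\Bigr)\Bigr)F_X(o).$$

*Proof.* Put $T=tR$ and move the center to $o'=o+(T/\lambda)b$. A point equal to $o$ is never in $X'$. For any other $x\in X$, let $\ell=\|x-o\|$. The Chernoff bound with parameter $T/\ell^2$ gives

$$\Pr(x\in X')\le\exp\Bigl(\frac{T\langle b,x-o\rangle}{\ell^2}-\frac{T^2}{2\ell^2}\Bigr).$$

Expanding $\|x-o'\|^2$ and using $1+y\le e^y$ gives

$$\|x-o'\|^\lambda\le\ell^\lambda\exp\Bigl(-\frac{T\langle b,x-o\rangle}{\ell^2}+\frac{T^2\|b\|^2}{2\lambda\ell^2}\Bigr).$$

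The inner products cancel when we multiply these bounds: a point that is more likely to enter the cap is correspondingly closer to the new center. Since $T/\ell\ge t$, the product is at most $\ell^\lambda\exp(-\frac{t^2}2(1-\|b\|^2/\lambda))$. Sum over $x$ and use $Z(X')\le F_{X'}(o')$. □

**Lemma 2.** *Let $\delta=1/t$, $s=(8t)^\lambda$ and $\gamma>0$. Let a nonempty set $X$ lie within distance $R$ of $o$, with $F_X(o)\le4Z(X)$. If at most $|X|/s$ points of $X$ are closer than $\gamma$ to $q$, then $R^2+\|q-o\|^2\ge(1-\delta)\gamma^2$.*

*Proof.* Suppose not. Then $R<\gamma$ and $\|q-o\|\le(1-\delta/2)\gamma$. Move the center away from $q$, to $o'=o-\frac\delta2(q-o)$.

If $\|x-q\|\ge\gamma$, then $2\langle x-o,q-o\rangle\le R^2+\|q-o\|^2-\gamma^2<-\delta\gamma^2$. Hence

$$\|x-o'\|^2\le\|x-o\|^2-\delta^2\gamma^2/4\le(1-\delta^2/4)\|x-o\|^2.$$

These points contribute at most $e^{-\lambda\delta^2/8}F_X(o)=e^{-t/8}F_X(o)$ to $F_X(o')$. They also satisfy $\|x-o\|\ge\delta\gamma/2$, so $F_X(o)\ge\frac12|X|(\delta\gamma/2)^\lambda$.

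The remaining points are within $2\gamma$ of $o'$. They contribute at most $(|X|/s)(2\gamma)^\lambda\le2^{1-\lambda}F_X(o)$. Thus $F_X(o')<F_X(o)/4\le Z(X)$, which is impossible. □

**Corollary 1.** *Fix $c>1$ and exponents $0\le\rho_L\le\rho_M$ satisfying (1) with equality. A forest of $n^{\rho_L+o(1)}$ `Cap:KDTree`s finds a $c$-approximate nearest neighbor of any query in time $dn^{\rho_M+o(1)}$, with probability $1-o(1)$. If $\rho_L=0$, one tree suffices.*

*Proof.* Since $\varphi_i\le c^{-2}$, each sum in (2) is at most $\rho(c^{-2})(1+\ln n)$ for the corresponding $\rho$. With $\cos\theta=1-c^{-2}$, (3) gives

$$\sqrt{\rho_M(c^{-2})}+\cos\theta\sqrt{\rho_L(c^{-2})}=\sin\theta,$$

which is equality in (1). As $\eta$ goes from $0$ to $1$, the pair of exponents moves from $(0,\ 2/c^2-1/c^4)$ to the point where both equal $1/(2c^2-1)$. Apply Theorems 1 and 2. □

The dependence on $d$ in Corollary 1 can be made additive, as in [19]. The fast Johnson–Lindenstrauss transform [2] maps a point to $O(\log^3n)$ dimensions in time $O(d\log d+\mathrm{polylog}\,n)$. With probability at least $2/3$, it preserves all distances in $S\cup\{q\}$ within a factor $1\pm1/\ln n$. Storing and indexing the images gives query time $O(d\log d)+n^{\rho_M+o(1)}$ and success probability $2/3-o(1)$.

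**Table 1:** Worst-case costs of $c$-approximate search. Sizes exclude the data and the projection matrices.

| Method | Index size | Query exponent |
|---|---|---|
| `RR:KDTree` forest, defeatist search [19] | $n^{1+\Omega(1/c)}$ | $\Omega(1/c)$ (Theorem 3) |
| LSH [3] | $n^{1+1/c^2+o(1)}$ | $1/c^2$ |
| Data-dependent hashing [5] | $n^{1+\rho_L+o(1)}$ | $\rho_M$ in (1) |
| `Cap:KDTree`, one tree | $O(n)$ | $2/c^2-1/c^4$, for all $c$ at once |
| `Cap:KDTree` forest | $n^{1+1/(2c^2-1)+o(1)}$ | $1/(2c^2-1)$ |

## 4 LIMITS OF DEFEATIST SEARCH

We now show that a better splitting rule alone cannot give these exponents. In this section a kd-tree is any binary tree of axis-parallel boxes, in which each split thresholds one coordinate. The splits may depend arbitrarily on the data, on $\Gamma$ and even on the queries. All constants are absolute.

**Theorem 3.** *There are constants $\kappa,c_0>0$ such that the following holds for all $n\ge2$ and $c\ge c_0$. There are points $S=\{p_1,\dots,p_n\}$ and queries $q_1,\dots,q_n$ in $\mathbb R^{2n}$, with $p_i$ the only $c$-approximate nearest neighbor of $q_i$, that have this property. Let $\Gamma$ have $D$ independent standard Gaussian rows. With probability at least $1-1/n$, every kd-tree on $\Gamma S$ with at most $\sqrt n$ points per leaf sends $\Gamma q_i$ to the leaf of $p_i$ for at most an $O(D^2\ln n)\,n^{-\kappa/c}$ fraction of the indices $i$.*

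If $D=n^{o(1)}$, a defeatist forest therefore needs $n^{\kappa/c-o(1)}$ trees to answer each query with constant probability. This applies to `RR:KDTree`, which reads only the first $O(\log n)$ coordinates. The rate $1/c$ agrees with that found in [18] for the standard tree. Theorem 3 shows that no splitting rule avoids it.

*Proof.* Let $\varepsilon=1/(\sqrt2c)$, and set

$$p_i=c\,e_i,\qquad q_i=c\bigl((1-\varepsilon)e_i+\varepsilon e_{n+i}\bigr).$$

Then $\|q_i-p_i\|=1$, and $\|q_i-p_j\|>c$ for $j\ne i$. The pairs $(x_i,y_i)=(\Gamma p_i,\Gamma q_i)/c$ are independent copies of $(x,y)$, where $y=(1-\varepsilon)x+\varepsilon z$ and $x,z$ are independent $\mathcal N(0,I_D)$ vectors.

For a box $B$, let $\pi(B)$, $\pi'(B)$ and $\nu(B)$ be the probabilities that it contains $x$, $y$ and both, respectively. Applying Lemma 3 below to each coordinate gives

$$\nu(B)\le\pi(B)^{\kappa_0\varepsilon/2}\sqrt{\pi(B)\pi'(B)}.\tag{11}$$

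With probability at least $1-1/n$, all boxes simultaneously satisfy

$$n\pi(B)\le2\,\#\{i:x_i\in B\}+\beta,\qquad\#\{i:x_i,y_i\in B\}\le2n\nu(B)+\beta,\tag{12}$$

where $\beta=O(D\ln n)$. To see this, consider the $n^{O(D)}$ boxes whose endpoints are $j/n$-quantiles of a coordinate of $x$ or of $y$. Chernoff bounds and a union bound give (12) for these boxes. Every other box lies between two of them whose values of $\pi$ and $\nu$ differ by $O(D/n)$. We may assume $\beta\le\sqrt n$, since the theorem is trivial otherwise.

Fix a tree. We cover its leaves by a few boxes, each holding few points. Call a node *heavy* if it holds more than $\sqrt n$ points, and *light* otherwise. The heavy nodes form a subtree with fewer than $\sqrt n$ leaves. The nodes with exactly one heavy child therefore form fewer than $2\sqrt n$ maximal chains. Cut these chains greedily into $O(\sqrt n)$ segments, so that the light children of each segment hold at most $2\sqrt n$ points in total.

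For a segment, let $B_1$ be the box of its first node and $B_2$ the box of the heavy child of its last node. The light children of the segment partition $B_1\setminus B_2$, and each lies entirely beyond one face of $B_2$. For each of the at most $2D$ faces, take the part of $B_1$ beyond that face, which is a box. Also take the two children of every leaf of the heavy subtree.

This gives a family $\mathcal B$ of $O(D\sqrt n)$ boxes, each holding at most $2\sqrt n$ points. Every leaf of the tree lies inside a member of $\mathcal B$, and every point of $\mathbb R^D$ lies in at most $2D$ members.

By (12), $\pi(B)\le5/\sqrt n$ for all $B\in\mathcal B$. By Cauchy–Schwarz, $\sum_{B\in\mathcal B}\sqrt{\pi(B)\pi'(B)}\le2D$. So (11) and (12) bound the number of successful queries by

$$\sum_{B\in\mathcal B}\bigl(2n\nu(B)+\beta\bigr)=O\bigl(Dn^{1-\kappa_0\varepsilon/4}+D^2\sqrt n\ln n\bigr).$$

This proves the theorem with $\kappa=\kappa_0/(4\sqrt2)$ and $c_0$ large enough. □

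**Lemma 3.** *There are constants $\kappa_0,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $x,z$ be independent standard normal variables, and let $y=(1-\varepsilon)x+\varepsilon z$. Every interval $I$ satisfies*

$$\Pr(x\in I,\ y\in I)^2\le\Pr(x\in I)^{1+\kappa_0\varepsilon}\Pr(y\in I).$$

*Proof.* Let $I=(u,v)$ and $\alpha=\Pr(x\in I)$. We may assume $0<\alpha<1$. It suffices to bound one of $\Pr(x\in I\mid y\in I)$ and $\Pr(y\in I\mid x\in I)$ by $\alpha^{\Omega(\varepsilon)}$. Fix a small constant $\alpha_0$, and then take $\varepsilon_0$ small enough.

*Case 1: $\alpha\ge\alpha_0$.* By symmetry, assume $\Pr(x>v)\ge(1-\alpha)/2$. There is a constant $A$ with $v\ge-A$ and $u\le A$, and also $v-u\ge\alpha_0$. Hence $v-u=\Omega(1+|v|)$.

Suppose that $v<x<v+\varepsilon$ and $-A-2<z<-A-1$. Then $v-\varepsilon(v+A+2)<y<v$, so $y\in I$ while $x\notin I$. The Gaussian hazard rate is bounded below on $[-A,\infty)$, so this event has probability $\Omega(\varepsilon(1-\alpha))$. As $\ln(1/\alpha)\le(1-\alpha)/\alpha_0$,

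$$\Pr(x\in I\mid y\in I)\le1-\Omega(\varepsilon(1-\alpha))\le\alpha^{\Omega(\varepsilon)}.$$

In the other two cases $\alpha<\alpha_0$. By symmetry assume $v\ge|u|$, which forces $u\ge-1$. Let $\ell=\ln(1/\alpha)$.

*Case 2: $u\ge\sqrt\ell/2$.* For every real $b$ we have $\Pr(x>u+b\mid x\in I)\le e^{-ub}$. This is trivial for $b<0$, and follows by shifting the density for $b\ge0$. If both $x$ and $y$ lie in $I$, then $x=y+\varepsilon(x-z)>u+\varepsilon(u-z)$. Thus

$$\Pr(y\in I\mid x\in I)\le\mathbb E\,e^{-\varepsilon u(u-z)}\le e^{-\varepsilon u^2/2}\le\alpha^{\varepsilon/8}.$$

*Case 3: $-1\le u<\sqrt\ell/2$.* The Gaussian density on $[u,u+1]$ is at least $e^{-\ell/2}=\sqrt\alpha$, so $v-u\le\sqrt\alpha$. Put $\omega=\varepsilon/(v-u)\ge\varepsilon\alpha^{-1/2}$.

Given $x$, the density of $y$ is at most $1/(2\varepsilon)$. Hence $\Pr(y\in I\mid x\in I)\le1/(2\omega)$, which we use when $\omega\ge1$.

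If $\omega<1$, consider the event that $x<u+\varepsilon$ and $z<-2$. Given $x\in I$, it forces $y<u$. Its conditional probability is $\Omega(\omega)$, because the density is decreasing on $I$ if $u\ge0$, and $I\subseteq[-1,1]$ otherwise.

In both situations, for a constant $\kappa_1\in(0,1]$,

$$\Pr(y\in I\mid x\in I)\le\frac1{1+\kappa_1\omega}\le\frac1{1+\kappa_1\varepsilon\alpha^{-1/2}}\le\alpha^{\kappa_1\varepsilon/2}.$$

The last step is Bernoulli's inequality. □

## 5 CONCLUDING REMARKS

For kd-trees on Gaussian projections, the comparison with hashing depends on backtracking. Without it, every splitting rule is polynomially worse than LSH for large $c$. With it, cap splits attain the optimal data-dependent hashing exponents from linear space up to the balanced point, and they adapt to the query's distances for exact search.

The results have several limitations.

- They are asymptotic, and we have not tested the scheme empirically.
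- The tree is unbalanced, uses $e^{O(\sqrt{\ln n})}$ projections and assumes a bounded spread. Its splitting rule and priority differ from those of FLANN, whose own guarantee remains open.
- As in FLANN, the user chooses the budget, and the search does not certify that its answer is exact.
- The harmonic potential is not optimal for every query. Tuned LSH can have a better bound when distances grow slowly with rank.

Natural next questions are to find the best bound for each distance profile, and to decide whether the circulant and FastFood preconditioners of [19] can replace $\Gamma$ in Theorem 2.

## A COMPUTING THE CENTER

We find $\hat o$ with $F_X(\hat o)\le2Z(X)$ in time $O(\lambda^2d|X|)$. Let $\bar F=F_X/|X|$ and $N=\bar F^{2/\lambda}$, and let $o^*$ minimize $N$. The case $|X|=1$ is trivial, so assume $\bar F>0$ everywhere.

The function $N$ is the square of a norm of an affine function of $o$, so it is convex. By the power mean inequality,

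$$\nabla^2\bar F\preceq\lambda(\lambda-1)\,\bar F^{1-2/\lambda}I_d.$$

Since $y\mapsto y^{2/\lambda}$ is increasing and concave, it follows that $\nabla^2N\preceq2\lambda I_d$.

For a convex function with $\beta$-Lipschitz gradient, $k$ steps of gradient descent with step size $1/\beta$, started at $o_0$, leave an error of at most $\beta\|o_0-o^*\|^2/(2k)$ [11]. We start at the mean of $X$, for which

$$\|o_0-o^*\|^2\le\frac1{|X|}\sum_{x\in X}\|x-o^*\|^2\le N(o^*).$$

With $\beta=2\lambda$ and $k=\lceil\lambda^2\rceil$, we obtain $N(\hat o)\le(1+1/\lambda)N(o^*)$. Hence $F_X(\hat o)\le\sqrt e\,Z(X)\le2Z(X)$. Each step takes time $O(d|X|)$.
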